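\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Universal Approximation for the\\ Additive Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive neural networks save energy by replacing the inner product with the
ef-operator, which needs only signs and additions. Afrasiyabi et al.\ proved
that these networks, with identity or ReLU activation, are dense in the
integrable functions on the unit cube. Their proof builds a network with four
hidden layers, converts it to ReLU by a separate argument, and then applies
Cybenko's theorem. In this paper, we give a direct proof. When a neuron is
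listed twice, the next layer can read its sign and ignore its magnitude. Three
hidden layers can therefore compute the indicator of a box exactly, and the
theorem follows from the density of step functions. One construction serves
both activations, and no earlier approximation theorem for neural networks is
used. The proof also shows that the scaling coefficients are unnecessary.
\end{abstract}

\section{Introduction}

Multiplications take a large share of the arithmetic energy of a neural
network, which matters on battery powered devices. Afrasiyabi, Yildiz, Nasir,
Yarman Vural and Cetin \cite{source} removed most of them in their
\textit{additive neural network}. Their main theorem
\cite[Proposition IV.1]{source} says that this network can still approximate
every integrable function on $I_n=[0,1]^n$.

In this paper, we prove that theorem from a one-line identity and the
observation that a point lies in a box when it passes $2n$ coordinate tests.
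The network is exact, so its verification involves no error estimates or
limits. The only fact taken from analysis is that step functions are dense in
$L^1$.

Section~\ref{sec:related} describes the earlier proof and the origin of the
ideas used here. Section~\ref{sec:operator} recalls the ef-operator.
Section~\ref{sec:network} defines the network, gives the proof, and records
some by-products. Section~\ref{sec:conclusion} is a brief summary.

\section{Related Work}
\label{sec:related}

Afrasiyabi et al.\ \cite{source} argue in three steps. First, they compute
$\sign(\mathbf{y}^T\mathbf{x}+\theta)$ with four hidden layers and the identity
activation, using the scaling coefficients to recover the ordinary inner
product. Second, they show how to convert any network with identity activation
into one with ReLU activation. Third, they obtain density from the theorem of
Cybenko \cite{cybenko}, whose proof rests on the Hahn--Banach theorem, duality
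and the uniqueness of the Fourier transform. Our proof needs neither the inner
product, nor the conversion, nor Cybenko's theorem. It does keep one of their
ideas: their third and fourth layers extract the sign of a number by cancelling
the linear parts of two ef-products. Lemma~\ref{lemma:sign} below performs this
cancellation inside a single neuron.

The same approximation property is announced in the abstracts of the conference
papers \cite{siu,icassp}, whose full texts we have not consulted. The proof in
\cite{source} is the only earlier one known to us.

Chen et al.\ \cite{adder} proved universal approximation for AdderNets, using
approximation theorems for radial basis function networks and ReLU networks.
An AdderNet neuron computes an $\ell_1$ distance, so their theorem concerns a
different model.

The use of boxes is classical for ordinary networks. Lippmann \cite{lippmann}
describes how a second layer of threshold units intersects the half-spaces
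found by the first. Blum and Li \cite{blumli} and Chui et al.\ \cite{chui} use
two such layers for piecewise constant and localized approximation, and Nielsen
\cite[Chapter 4]{nielsen} explains the construction with steep sigmoids. We
follow this plan. Our contribution is to observe that the ef-operator carries
it out exactly, without scaling, and in the same way for both activations.

\section{The Energy Efficient Operator}
\label{sec:operator}

For $\mathbf{x},\mathbf{w}\in\R^d$, the ef-operator of \cite{source} is
\begin{equation}
  \label{eq:ef}
  \mathbf{x}\diamond\mathbf{w}
  =\sum_{i=1}^d\sign(x_iw_i)\,(|x_i|+|w_i|)
  =\sum_{i=1}^d\bigl(w_i\sign(x_i)+\sign(w_i)\,x_i\bigr),
\end{equation}
where $\sign(0)=0$, as the equality of the two forms requires. An input with
weight zero contributes nothing. In particular, for the standard basis vector
$\mathbf{e}_i$,
\begin{equation}
  \label{eq:phi}
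  \mathbf{x}\diamond(\pm\mathbf{e}_i)=\pm\varphi(x_i),
  \qquad\text{where }\varphi(t)=t+\sign(t)\text{ is strictly increasing.}
\end{equation}

\section{Additive Neural Network with ef-operator}
\label{sec:network}

An additive neuron with activation function $f$ maps its input $\mathbf{x}$ to
\begin{equation}
  f\bigl(a\,(\mathbf{x}\diamond\mathbf{w})+b\bigr),
\end{equation}
where $\mathbf{w}$ is its weight vector, $a\in\R$ its scaling coefficient and
$b\in\R$ its bias. A hidden layer is a finite list of such neurons, each of
which reads the preceding layer. As in \cite{source}, an additive neural
network consists of finitely many hidden layers followed by a linear output
layer.

\subsection{Universal Approximation Property}

\begin{proposition}
  \label{prop:main}
  Let $n\ge1$, and let $f$ be the identity or
  $\mathrm{ReLU}(t)=\max(t,0)$. The functions computed by additive neural
  networks with activation $f$ are dense in $L^1(I_n)$. Moreover, three hidden
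  layers with all scaling coefficients equal to $1$ suffice.
\end{proposition}

We take $a=1$ throughout the proof, which uses two lemmas. The first says that,
if every neuron of a layer is listed twice, then a neuron of the next layer can
form any linear combination of their signs.

\begin{lemma}
  \label{lemma:sign}
  For all $\mathbf{u},\mathbf{w}\in\R^d$,
  \begin{equation}
    (\mathbf{u},\mathbf{u})\diamond(2\mathbf{w},-\mathbf{w})
    =\sum_{i=1}^d w_i\sign(u_i).
  \end{equation}
\end{lemma}

\begin{proof}
  By Eq.~\ref{eq:ef}, the two copies of $u_i$ contribute
  $2w_i\sign(u_i)+\sign(w_i)u_i$ and $-w_i\sign(u_i)-\sign(w_i)u_i$.
\end{proof}

\begin{lemma}
  \label{lemma:box}
  For every box $B=(p_1,q_1)\times\dots\times(p_n,q_n)$, there are three hidden
  layers, the last consisting of one neuron, which compute the indicator
  function $\chi_B$ on $\R^n$.
\end{lemma}

\begin{proof}
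  For both activations, $f(t)>0$ if and only if $t>0$. For $t<0$ we have
  $\sign f(t)=c$, where $c=-1$ for the identity and $c=0$ for ReLU. Every
  neuron of the first two layers below is listed twice, so that the formulas
  for $v$ and $z$ define additive neurons by Lemma~\ref{lemma:sign}.
  \begin{itemize}
    \item Hidden layer 1. For $i=1,\dots,n$, put
      \[
        u_i=f\bigl(\mathbf{x}\diamond\mathbf{e}_i-\varphi(p_i)\bigr),\qquad
        u_{n+i}=f\bigl(\mathbf{x}\diamond(-\mathbf{e}_i)+\varphi(q_i)\bigr).
      \]
      By Eq.~\ref{eq:phi}, $u_i>0$ exactly when $x_i>p_i$, and $u_{n+i}>0$
      exactly when $x_i<q_i$.

    \item Hidden layer 2. Put
      \[
        v=f\Bigl(\sum_{k=1}^{2n}\sign(u_k)-2n+\tfrac12\Bigr).
      \]
      The sum is $2n$ on $B$ and at most $2n-1$ elsewhere. Hence $\sign(v)$ is
      $1$ on $B$ and $c$ elsewhere.

    \item Hidden layer 3. Put
      \[
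        z=f\Bigl(\frac{\sign(v)-c}{1-c}\Bigr).
      \]
  \end{itemize}
  The last argument of $f$ equals $\chi_B(\mathbf{x})$. Since $f(0)=0$ and
  $f(1)=1$, we get $z=\chi_B(\mathbf{x})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  The step functions $G=\sum_{j=1}^N\alpha_j\chi_{B_j}$, with $\alpha_j\in\R$
  and boxes $B_j$, are dense in $L^1(I_n)$
  \cite[Chapter 2, Theorem 2.4]{stein}. (Simple functions are dense, and every
  measurable subset of $I_n$ differs from a finite disjoint union of open boxes
  by a set of arbitrarily small measure.) Given such a $G$, place the networks
  of Lemma~\ref{lemma:box} for $B_1,\dots,B_N$ side by side, with weight zero on
  all connections between different networks. The third hidden layer is then
  $\mathbf{z}=(\chi_{B_1},\dots,\chi_{B_N})$, and the output layer with weights
  $\boldsymbol{\alpha}=(\alpha_1,\dots,\alpha_N)$ computes $G$.
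\end{proof}

The next two subsections are by-products and play no part in the proof above.

\subsection{Computational Efficiency}

A step function with $N$ boxes takes $(4n+3)N$ hidden neurons. As usual with
boxes, the value of $N$ needed for a given accuracy can grow exponentially with
$n$. No hidden neuron multiplies, because $a=1$ and the weights and biases are
fixed in advance. The output layer need not multiply either. Indeed,
$z_j=\sign(z_j)$, so after listing the third layer twice,
Lemma~\ref{lemma:sign} gives
\begin{equation}
  G=(\mathbf{z},\mathbf{z})\diamond(2\boldsymbol{\alpha},-\boldsymbol{\alpha}).
\end{equation}
Thus Proposition~\ref{prop:main} also holds when the output layer is an
ef-product. Afrasiyabi et al.\ caution that networks without scaling
coefficients may fail to represent some functions. We see that these networks,
which contain no multiplication at all, are nevertheless dense in $L^1(I_n)$.

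\subsection{Other Activation Functions}

The experiments in \cite{source} also use Tanh and the sigmoid, which are not
covered by the theorem there. The construction gives density for both.

Until its last line, the proof of Lemma~\ref{lemma:box} uses only the sign of
$f$. If $f$ has the same sign as the identity everywhere, as Tanh and leaky
ReLU do, it yields $z=f(1)\chi_B$ with $f(1)>0$. Dividing the output weights by
$f(1)$ proves Proposition~\ref{prop:main} for such $f$.

For the sigmoid $f(t)=1/(1+e^{-t})$, we use scaling coefficients and the
classical steep limit \cite{nielsen}. Take one copy of $u_1,\dots,u_{2n}$ and
multiply their arguments by $\lambda>0$. For almost every $\mathbf{x}$, as
$\lambda\to\infty$, each $u_k$ tends to $1$ if its coordinate test holds and to
$0$ otherwise. All $u_k$ are positive, so
$\mathbf{u}\diamond(1,\dots,1)=2n+\sum_k u_k$. Therefore
$f\bigl(\lambda(\sum_k u_k-2n+\frac12)\bigr)$ is an additive neuron. It tends
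to $\chi_B$ almost everywhere, and hence in $L^1(I_n)$ by bounded convergence.
Taking linear combinations gives density as before.

\section{Conclusion}
\label{sec:conclusion}

In this study, we gave a short proof of the universal approximation theorem of
Afrasiyabi et al. Repeating a neuron turns the ef-operator into a weighted sum
of signs, and such sums recognize boxes. Every step function is therefore
computed exactly by three hidden layers, with identity or ReLU activation and
without any multiplication.

\end{document}
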